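# Exact Convergence Rates for Density-based Clustering with Best-scored Random Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

The best-scored clustering forest of Hang, Cai and Yang (2019) averages purely random density trees in order to estimate the lowest level at which a density level set splits, together with the two resulting clusters. We determine how fast this algorithm can converge. For $n^\beta$ splits and $n^\nu$ trees we find an explicit exponent, depending on the geometry of the level sets, that is attained whichever score selects the trees. With one candidate per tree, no tuning improves on it. The densities may be discontinuous. The best exponent is below $1/(d+1)$, reaching it takes more than $n^4$ trees, and a fixed number of trees gives no polynomial rate. The results hold for $d\ge3$ and, under a mild restriction, for $d=2$.

## 1 Introduction

Since Hartigan (1975), the clusters of a distribution have often been defined as the connected components of a density level set. To avoid choosing the level by hand, one may estimate the whole cluster tree (Chaudhuri and Dasgupta, 2010; Wang, Lu and Rinaldo, 2019). Alternatively, one may estimate the lowest level $\rho^*$ at which the level set splits, called the optimal level.

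Steinwart (2015) gave a generic algorithm for the second problem. With histograms, it estimates $\rho^*$ at the rate $n^{-\gamma\kappa/(2\gamma\kappa+d)}$ up to logarithms, where $\gamma$ measures the thickness of the level sets and $\kappa$ the separation of the clusters. Hang, Cai and Yang (2019) combined this algorithm with the forest density estimator of Hang and Wen (2019), which is built on the purely random partitions of Breiman (2000). For $\alpha$-Hölder densities they state an exponent of about $0.006\alpha/d$, and they attribute the slow rate to the randomness of the partitions. This raises the question of how much is lost by the analysis and how much by the algorithm.

The theory of purely random forests does not answer it. That theory covers approximation error (Arlot and Genuer, 2014), mean squared error for centered and Mondrian forests (Klusowski, 2021; Mourtada, Gaïffas and Scornet, 2020), and pointwise and uniform convergence (Bettinger, Portier and Saumard, 2026; Bladt and Lemvig, 2026). However, a lower bound for estimating a function does not give one for clustering. The algorithm discards shallow components and merges nearby ones, and it can succeed for densities that cannot be estimated uniformly. We know of no earlier lower bound on the rate of the clustering forest.

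This paper makes two contributions. *(i)* We prove upper bounds for the optimal level and for the clusters, for polynomial numbers of splits and trees and for every selection rule. *(ii)* We prove matching lower bounds against every tuning of the algorithm. They show in particular that the rates stated by Hang, Cai and Yang for a fixed number of trees cannot hold. We also show that the gap to the histogram rate is caused by averaging, since a median of the same trees closes it.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states and discusses the main results, Section 5 proves them, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Density Level Sets and Clusters

Let $d\ge2$, let $\mu$ be Lebesgue measure, and put $\mathcal X=[-2,2]^d$ and $\mathcal X_0=[-1,1]^d$. The data $D=(X_1,\dots,X_n)$ are i.i.d. from a distribution $\mathrm P$ whose density $f$ vanishes outside $\mathcal X_0$. For $A\subset\mathcal X$ write
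$$A^{+\delta}=\{x\in\mathcal X:d(x,A)\le\delta\},\qquad A^{-\delta}=\mathcal X\setminus(\mathcal X\setminus A)^{+\delta}.$$

The following notions are from Steinwart (2015). The level set $M_\rho$ is the support of the measure $\mu(\cdot\cap\{f\ge\rho\})$ on $\mathcal X$. The distribution is *normal* if $M_\rho\setminus\{f\ge\rho\}$ and $\{f>\rho\}\setminus\mathring M_\rho$ are null sets for all $\rho$. This holds if every set $\{f\ge\rho\}$ has a null boundary.

**Definition 2.1.** Let $\alpha\in[0,1]$, $\gamma\in(0,1]$, $\kappa\in(0,\infty)$ and $C_0\ge1$. The class $\mathcal F$ consists of the densities of normal distributions that vanish outside $\mathcal X_0$ and satisfy the following conditions.

1. *Smoothness.* $|f(x)-f(x')|\le C_0\|x-x'\|^\alpha$. For $\alpha=0$ this only says that $f$ is bounded.
2. *Two clusters.* There are $\rho^*\ge0$ and $\rho^{**}\ge\rho^*+1/C_0$ such that, for $\rho\le\rho^{**}$, the set $M_\rho$ has one or two connected components. It has one if $\rho<\rho^*$ and two if $\rho>\rho^*$. Whenever it has two, denoted $A^1_\rho$ and $A^2_\rho$, they satisfy $A^i_{\rho^{**}}\subset A^i_\rho$.
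3. *Thickness.* $\sup_{x\in M_\rho}d(x,M_\rho^{-\delta})\le C_0\delta^\gamma$ for $\delta\le1/C_0$ and $\rho\le\rho^{**}$.
4. *Separation.* $d(A^1_\rho,A^2_\rho)\ge3(\rho-\rho^*)^{1/\kappa}/C_0$ for $\rho\in(\rho^*,\rho^{**}]$.

The clusters are $A_i^*=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A^i_\rho$ for $i=1,2$.

**Definition 2.2.** Let $\alpha=0$, $\vartheta\in(0,\infty)$ and $\alpha_0\in(0,1]$. The class $\mathcal G$ consists of those $f\in\mathcal F$ for which
$$\mu(\{0<f-\rho^*<t\})\le(C_0t)^\vartheta,\qquad \mu\big((A^i_\rho)^{+\delta}\setminus(A^i_\rho)^{-\delta}\big)\le C_0\delta^{\alpha_0}$$
for all $t>0$, $\delta\le1/C_0$, $\rho\in(\rho^*,\rho^{**}]$ and $i=1,2$.

### 2.2 Best-scored Random Forest Density Estimation

A purely random partition starts from $\mathcal X$ and makes $p$ splits. Each split chooses a current cell, a coordinate and a cut position, all uniformly. For each of $m$ trees we draw $k$ candidate partitions, independently of each other and of $D$, and keep one. The number $k$ is fixed. The selection rule is arbitrary and may use the data.

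For an axis-parallel box $A$ containing $N(A)$ sample points, put
$$\hat f_A=\frac{N(A)}{n\mu(A)},\qquad \bar f_A=\frac{\mathrm P(A)}{\mu(A)}.$$
Let $A_j(x)$ be the cell of $x$ in the $j$-th selected partition. The forest density estimator is
$$f_D(x)=\frac1m\sum_{j=1}^m\hat f_{A_j(x)}.$$

## 3 The Clustering Algorithm

The algorithm has parameters $\varepsilon,\tau,\sigma>0$ and uses the level set estimators
$$L_\rho=\{X_i:f_D(X_i)\ge\rho\}^{+\sigma}.$$
Two points of a set are *$\tau$-connected* if they can be joined within the set by steps shorter than $\tau$. Call a $\tau$-connected component of $L_\rho$ *persistent* if it meets $L_{\rho+2\varepsilon}$.

**Algorithm 1** (Hang, Cai and Yang, 2019, with start level $0$).

1. Find the first $\rho'\in\{0,\varepsilon,2\varepsilon,\dots\}$ at which the number of persistent components is not one.
2. If $L_{\rho'+3\varepsilon}$ has more than one persistent component, return these components $\hat A_i$ and $\rho_{\rm out}=\rho'+3\varepsilon$.
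3. Otherwise return $L_0$ and $\rho_{\rm out}=0$.

The upper bounds use the following known result, specialized to our class.

**Theorem 3.1** (Steinwart, 2015, Theorem 2.9; see also Hang, Cai and Yang, 2019, Theorem 3.2). *Let $f\in\mathcal F$, $\varepsilon\le\varepsilon^*\le1/(9C_0)$, $0<\delta\le1/C_0$ and $3C_0\delta^\gamma<\tau\le(\varepsilon^*)^{1/\kappa}/C_0$. Suppose that*
$$M_{\rho+\varepsilon}^{-\delta}\subset L_\rho\subset M_{\rho-\varepsilon}^{+\delta}\qquad\text{for all }\rho\ge0.\tag{3.1}$$
*Then $\rho^*+2\varepsilon\le\rho_{\rm out}\le\rho^*+\varepsilon^*+5\varepsilon$. Moreover, two sets are returned, and in a suitable order they satisfy*
$$\sum_i\mu(\hat A_i\triangle A_i^*)\le2\sum_i\mu\big(A_i^*\setminus(A^i_{\rho_{\rm out}+\varepsilon})^{-\delta}\big)+\mu\big(M^{+\delta}_{\rho_{\rm out}-\varepsilon}\setminus\{f>\rho^*\}\big).\tag{3.2}$$

The lower bounds use the fact that a single spurious component stops the algorithm. Put $\omega=\tau+2\sigma$.

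**Lemma 3.2.** *Let $y\ge0$. Suppose that the sample points with $f_D\ge y$ form two groups at distance at least $\omega$, each containing a point with $f_D\ge y+3\varepsilon$. Then $\rho_{\rm out}\le y+4\varepsilon$.*

## 4 Main Results

A *tuning* is a deterministic sequence $(p,m,\varepsilon,\tau,\sigma)$ indexed by $n$. It *attains* the rate $a_n$ for a given loss and class if $\sup_f\mathbb P(\text{loss}>a_n)\to0$. It *misses* the rate if the limit inferior of this supremum is positive. We assume that
$$\frac{\log p}{\log n}\to\beta\in[0,\infty],\qquad\frac{\log m}{\log n}\to\nu\in[0,\infty],$$
which can always be arranged along a subsequence.

For $\lambda>0$ with $\lambda\ge\alpha$, define
$$\theta=\max\big\{\alpha,\sqrt{2(\lambda-\alpha)}\big\},\qquad b=\frac{2\alpha+\theta^2}{d(2+\theta)^2}=\frac{\lambda\theta}{d(2+\theta)(\lambda+\theta-\alpha)},\tag{4.1}$$
and
$$R=\min\Big\{b\beta,\ \ \nu,\ \ 1-\beta,\ \ \frac{1+\nu-\beta}2-\sqrt{\beta(1+\nu)}\Big\}.\tag{4.2}$$
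The last term is omitted if $\nu=\infty$. For bounded densities, that is for $\alpha=0$, we have $b=d^{-1}(1+\sqrt{2/\lambda})^{-2}$.

We always have $b<1/d$. If $d=2$, we assume in addition that $\lambda\le30$. Then $b<1/3$ in every dimension, and hence $R\le b/(1+b)<1/4$. In the lower bounds, $C_0$ is a sufficiently large constant depending on $d$ and on the exponents of the class.

### 4.1 Convergence Rates for Estimating the Optimal Level

**Theorem 4.1.** *Let $\lambda=\gamma\kappa\ge\alpha$, and consider the loss $|\rho_{\rm out}-\rho^*|$ on $\mathcal F$.*

*(i) If $\nu<\infty$ and $0<r<R$, then there are $\varepsilon,\tau,\sigma$ that attain the rate $n^{-r}$, for every $k$ and every selection rule.*

*(ii) If $k=1$ and $r>\max\{R,0\}$, then every choice of $\varepsilon,\tau,\sigma$ misses the rate $n^{-r}$.*

### 4.2 Convergence Rates for Estimating the True Clusters

The finite-sample bounds of Steinwart (2015) and of Hang, Cai and Yang (2019) treat the level and the clusters together, and the level error enters with the power $\vartheta$. Accordingly we use the joint loss
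$$\Lambda=|\rho_{\rm out}-\rho^*|^\vartheta+\sum_{i=1}^2\mu(\hat A_i\triangle A_i^*).$$
The returned sets are taken in the better order, and $\Lambda=\infty$ unless there are exactly two.

**Theorem 4.2.** *Let $\alpha=0$ and $\lambda=\min\{\gamma\kappa,\alpha_0/\vartheta\}$, and consider the loss $\Lambda$ on $\mathcal G$.*

*(i) If $\nu<\infty$ and $0<r<R$, then there are $\varepsilon,\tau,\sigma$ that attain the rate $n^{-\vartheta r}$, for every $k$ and every selection rule.*

*(ii) If $k=1$, $\vartheta\kappa\le d$ and $r>\max\{R,0\}$, then every choice of $\varepsilon,\tau,\sigma$ misses the rate $n^{-\vartheta r}$.*

Optimizing the number of splits gives the exact value of a budget of trees.

**Corollary 4.3.** *In both theorems, the largest value of $R$ available with $n^{\nu+o(1)}$ trees is*
$$R^*(\nu)=\min\Big\{\nu,\ \ \frac{b(1+\nu)}{(1+\sqrt{2+2b})^2},\ \ \frac b{1+b}\Big\}.$$
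*Its maximum $b/(1+b)<1/(d+1)$ is reached if and only if*
$$\nu\ge\nu^*:=\big(\sqrt2+(1+b)^{-1/2}\big)^2-1,$$
*and $\nu^*$ always lies between $4.19$ and $4.83$.*

### 4.3 Comments and Discussions

Each term of (4.2) corresponds to one obstruction.

- The term $b\beta$ comes from long cells, which wash out thin parts of a level set. Increasing $\tau$ repairs the damage but merges the true clusters.
- The term $\nu$ comes from a single cell of macroscopic length, which raises the forest by an amount of order $1/m$ far from the clusters.
- The term $1-\beta$ comes from the contribution of a sample point to its own estimate, which is of order $p/n$ in a large forest.
- The last term comes from the smallest occupied cell in the entire forest.

The last obstruction is the reason so many trees are needed. For mean squared error in regression, by contrast, using $m$ trees rather than infinitely many costs only $O(\log n/m)$ (Scornet, 2016).

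As an example, take Lipschitz densities in the plane with the exponents of a nondegenerate saddle, so that $d=\kappa=2$ and $\alpha=\gamma=1$.

| Method | Exponent for $\rho^*$ |
|---|---|
| Forest, as stated by Hang, Cai and Yang | at most $0.0032$ |
| Forest with a fixed number of trees | $0$ |
| Forest with $n$ trees | $0.054$ |
| Forest with at least $n^{4.47}$ trees | $0.146$ |
| Histogram (Steinwart, 2015) | $1/3$ |

The second row contradicts Theorem 4.2 of Hang, Cai and Yang (2019), which would give a polynomial rate uniformly over $\mathcal F$ for fixed $m$. (They take $\mathcal X$ to be the support of $f$. Our test densities have compact connected supports, and this convention does not affect the argument.) Their proof quotes from Hang and Wen (2019) that the largest cell diameter tends to zero. Lemma 5.3 below shows that this is false for all $d\ge2$. Bladt and Lemvig (2026, Proposition 2.23) found the same phenomenon in centered trees when a coordinate is chosen with probability below $1/2$.

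By (4.1) we have $1/b\ge d+2d/\lambda$. Hence $b/(1+b)$ is always smaller than the histogram exponent $\lambda/(2\lambda+d)$. The next result shows that the averaging is responsible. Medians of forests were used earlier, for robustness to outliers, by Wen, Betken and Huang (2025).

**Proposition 4.4.** *Replace $f_D(x)$ by a median of $\hat f_{A_1(x)},\dots,\hat f_{A_m(x)}$. For every $0<r<\lambda/(2\lambda+d)$, a suitable tuning with a fixed number of trees attains the rate $n^{-r}$ in the setting of Theorem 4.1, and $n^{-\vartheta r}$ in that of Theorem 4.2, for every selection rule.*

Finally, we comment on the scope of the lower bounds. They concern $k=1$, where the trees are i.i.d. purely random, as they are taken to be in the proofs of Hang, Cai and Yang. Thus $R$ is the best guarantee that holds regardless of the score. We do not exclude gains from a particular score, from data-dependent tuning or from adaptive splitting. Theorem 4.2(ii) concerns the joint loss, and we do not prove it for the symmetric difference alone.

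## 5 Proofs

The density may vary with $n$ within its class, so all estimates are uniform. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$. We abbreviate "with probability tending to one" to w.h.p. The notation $U\preceq V$ means that, for each $\delta>0$, we have $U\le n^\delta V$ w.h.p.

We write $A(x)$ for the cell of $x$ in one purely random partition, and $\ell_1,\dots,\ell_d$ for the side lengths of a cell. For $\beta<\infty$ put
$$g(y)=\tfrac12(\sqrt\beta+\sqrt y)^2,\qquad s(a)=1+\nu-g(a+\nu),\qquad q=\min_{0\le y\le\nu}\big(1+y-g(y)\big).$$
For finite $\nu$, the function $s$ is continuous and strictly decreasing, and $s(1)$ is the last term of (4.2). For $\nu=\infty$ we set $s=\infty$. Since $1+y-g(y)=1-\beta+\frac12(\sqrt y-\sqrt\beta)^2$,
$$1-\beta\le q\le s(0),\qquad\text{and}\qquad q=1-\beta\ \text{ if }\nu\ge\beta.\tag{5.1}$$

### 5.1 The Cells of a Purely Random Partition

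We follow the cell of a single point. This is the tagged-fragment method of fragmentation theory (Bertoin, 2006).

**Lemma 5.1.** *For fixed $u,u_1,\dots,u_d>-2$, uniformly in $p$ and $x\in\mathcal X_0$,*
$$\mathbb E\prod_{l=1}^d\ell_l(A(x))^{u_l}\asymp p^{-\frac1d\sum_l\frac{u_l}{2+u_l}},\qquad\mathbb E\sum_{\text{cells }A}\mu(A)^{1+u}\asymp p^{-\frac u{2+u}}.$$

*Proof.* Cut an interval uniformly and keep the piece containing a marked point of relative position $\xi$. If $\xi$ is uniform, the length ratio $V$ has density $2v$ on $[0,1]$, and the new relative position is uniform and independent of $V$. After $J$ cuts, the $u$-th moment of the relative length is therefore $z^J$, where $z=2/(2+u)$.

Now fix $\xi\in[1/4,3/4]$. The first ratio lies in $[1/4,1]$. The next relative position has density $\xi/y^2$ for $y>\xi$ and $(1-\xi)/(1-y)^2$ for $y<\xi$, and this density lies in $[1/4,4]$. So the moment is of order $z^J$, uniformly in $J$ and $\xi$.

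At step $i$, the cell of $x$ is cut in coordinate $l$ with probability $1/(di)$, independently of the past and of the cut position. Let $J_l$ count these cuts and put $z_l=2/(2+u_l)$. Given the counts, the sides are independent. Moreover,
$$\mathbb E\prod_lz_l^{J_l}=\prod_{i=1}^p\Big(1+\frac{\sum_l(z_l-1)}{di}\Big)\asymp p^{\frac1d\sum_l(z_l-1)}.$$
This proves the first formula. The second follows by taking $x$ uniform on $\mathcal X$ and all $u_l=u$. ∎

Apply Markov's inequality with one large $u_l$, with $u=4$, and with $u=-\sqrt2$. For fixed $c>0$ this gives, respectively,
$$\mathbb P(\operatorname{diam}A(x)>c)\le p^{-1/d+o(1)},\quad\mathbb P\big(\max_A\mu(A)\ge c\big)\lesssim p^{-2/3},\quad\frac1{\min_A\mu(A)}\preceq p^{3+2\sqrt2}.\tag{5.2}$$

**Lemma 5.2.** *Let $0<\beta<\infty$. The following hold uniformly in $x\in\mathcal X_0$.*

*(a) For $y\ge0$, $\ \mathbb P(\mu(A(x))\le n^{-g(y)})=n^{-y+o(1)}$.*

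*(b) Let $h=p^{-2/(d(2+\theta)^2)}$ and fix $C>0$. For the cell $A(x)$, each of the events $\{\ell_2\ge Ch\}$ and $\{\ell_2\ge Ch,\ \ell_1\le h\}$ has probability $p^{-\theta^2/(d(2+\theta)^2)+o(1)}$.*

*Proof.* Consider $-\log\mu(A(x))/\log p$ at speed $\log p$, and $-d\log\ell_2/\log p$ at speed $(\log p)/d$. By Lemma 5.1, both have the limiting cumulant function $t/(2-t)$ for $t<2$, and $\infty$ for $t\ge2$. Its Legendre transform is $I(u)=(\sqrt{2u}-1)^2$ for $u\ge0$.

The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle with rate function $I$, along any sequence of points $x$. This proves (a) and the first half of (b). By Lemma 5.1 with $u_1=u_2=\theta$, the event $\{\ell_2\ge Ch,\ \ell_1>h\}$ has probability $\lesssim p^{-2\theta^2/(d(2+\theta)^2)}$, which is negligible. ∎

In the plane, the next lemma concerns a critical branching process. Its proof is in the spirit of results on bounded minimal displacement in branching random walks (Dekking and Host, 1991).

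**Lemma 5.3 (A long cell).** *With probability at least some $c>0$ independent of $p$, the partition has a cell $I\times A'$ such that $I\supset(-1,1)$ and $A'$ meets $[-\frac{13}{16},-\frac{11}{16}]^{d-1}$.*

*Proof.* Assign independent coordinates and cut proportions to all nodes of the infinite binary tree. The partition consists of the leaves of a finite subtree, and every infinite ray passes through one of them.

With positive probability, some node of depth $2(d-1)$ has first side of length $4$ and all other sides inside $[-\frac{13}{16},-\frac{11}{16}]$. It suffices to show that, with positive probability, such a node starts an infinite ray along which the first side keeps length at least $3$.

For $d\ge3$, the descendants never cut in the first coordinate form a Galton–Watson process of mean $2(1-1/d)>1$, and we are done.

Let $d=2$ and $\delta_j=2/(j+30)$. For a kept node of generation $j$, keep both children if it is cut in the second coordinate. Otherwise keep a child only if it retains a fraction at least $1-\delta_j$ of the first side. The number $Z_j$ of kept nodes has mean $e_j=\prod_{i<j}(1+\delta_i)\asymp(j+1)^2$. The offspring variances are at most one, so
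$$\mathbb EZ_j^2/e_j^2\le1+\sum_i1/e_i<\infty.$$
The sum of the relative first sides in generation $j$ has mean $\prod_{i<j}(1+\delta_i-\delta_i^2/2)\ge0.9e_j$. This sum is at most $\frac34Z_j+\frac14Z_j'$, where $Z_j'$ counts the kept nodes of relative first side at least $3/4$. Hence $\mathbb EZ_j'\ge0.6e_j$, and Cauchy–Schwarz gives $\inf_j\mathbb P(Z_j'>0)>0$. These events decrease in $j$, and König's lemma supplies the ray. ∎

**Lemma 5.4 (A small occupied cell).** *Let $k=1$, $0<\beta<\infty$, $\nu<\infty$ and $0<a<1$, with $g(a+\nu)>a$. Suppose that $f=n^{a-1}$ on a fixed box $G\subset\mathcal X_0$ with $0<\mu(G)\le1$. Then for every $\delta>0$, w.h.p. there are $X_i\in G$ and $j\le m$ with $\mu(A_j(X_i))\le n^{-g(a+\nu)+\delta}$.*

*Proof.* Choose positive $\beta'<\beta$ and $y<a+\nu$ such that
$$g':=\tfrac12(\sqrt{\beta'}+\sqrt y)^2>\max\{g(a+\nu)-\delta,\ a,\ g(\nu)\}.$$
Fix an integer $K>6y/(\beta-\beta')$, and put
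$$T_l=\Big(\frac{\beta-\beta'}2+\frac{l\beta'}K\Big)\log n,\qquad l=0,\dots,K.$$

Realize each tree in continuous time, with every cell splitting at rate one. The number of cells at time $T_K$ is geometric with mean $n^{(\beta+\beta')/2}$. So, except with probability $\exp(-n^c)$, the $p$-split partition refines the partition at time $T_K$. W.h.p. this holds for all $m$ trees.

Call a point *good* for a tree if its cell at time $T_0$ lies in $G$ and the volume of its cell shrinks by a factor at least $n^{g'/K}$ in each of the $K$ periods $(T_{l-1},T_l]$. It suffices to find a sample point that is good for some tree.

*First moment.* Let $U$ be uniform on $G$, and let $C_l$ be its cell at time $T_l$. Then $C_0\subset G$ w.h.p. Given such a $C_0$, the point $U$ is uniform in it, so the negative log-volume of its cell continues as a compound Poisson process with rate one and jumps $-\log V$. The periods therefore succeed independently. By Cramér's theorem with rate function $I$, each succeeds with probability $w=n^{-y/K+o(1)}$. Thus
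$$P_1:=\mathbb P(U\text{ is good})=(1-o(1))w^K.$$
Since $\mathbb EV=2/3$, we also have $\mathbb E\mu(C_0)\lesssim e^{-T_0/3}$.

*Second moment.* Let $U'$ be an independent copy of $U$, and let $P_2$ be the probability that both are good for the same tree. Distinct cells evolve independently. Hence the case in which the points are separated at time $T_0$ contributes at most $w^{2K}$. The case in which $T_l$ is the last of the times $T_0,\dots,T_K$ at which they share a cell contributes at most
$$w^{K-l-1}\,\mathbb P(U\text{ is good},\ U'\in C_l)\lesssim w^{K-l-1}\,w^K\,n^{-g'l/K}e^{-T_0/3}.$$
The choice of $K$ gives $e^{-T_0/3}/w\to0$. Since $y-g'<\nu$, we have $(n^{-g'/K}/w)^l\le m$ for all $l\le K$ and large $n$. Summing over $l$ gives $P_2/P_1^2-1\le o(m)$.

*Conclusion.* Condition on the number $n'$ of sample points in $G$, which is of order $n^a$ w.h.p. Let $S$ count the pairs of a sample point and a tree for which it is good. Then $\mathbb ES=n^{a+\nu-y+o(1)}\to\infty$. Pairs sharing neither the point nor the tree are independent, so
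$$\frac{\operatorname{Var}S}{(\mathbb ES)^2}\le\frac1{\mathbb ES}+\frac{P_2/P_1^2-1}m+\frac{\sup_{x\in G}\mathbb P(x\text{ is good})}{n'P_1}.$$
The last numerator is at most $n^{-\nu+o(1)}$, by Lemma 5.2(a) and $g'>g(\nu)$. Its denominator is $n^{a-y+o(1)}$, and $a-y>-\nu$. All three terms tend to zero, so $S>0$ w.h.p. ∎

### 5.2 Averages over the Forest

The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) imply that w.h.p.
$$|N(A)-n\mathrm P(A)|\le C\big(\sqrt{n\mathrm P(A)\log n}+\log n\big)$$
for all boxes $A$. We work on this event. Then every box with $n\mathrm P(A)\ge C\log n$ contains a sample point, and
$$\hat f_A\gtrsim\bar f_A/\log n\qquad\text{if }N(A)\ge1.\tag{5.3}$$
Treating the cases $n\mathrm P(A)\le1$ and $n\mathrm P(A)>1$ separately, and using that $f$ is bounded, we also obtain
$$-\Delta_A\le\hat f_A-\bar f_A\le\Delta_A+\frac{C\log n}{n\mu(A)},\qquad\Delta_A:=C\log n\cdot\min\{\bar f_A,(n\mu(A))^{-1/2}\}.\tag{5.4}$$

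For a function $\phi$ on boxes, write $\langle\phi\rangle_i=\frac1m\sum_j\phi(A_j(X_i))$.

**Lemma 5.5.** *Let $\phi$ be deterministic, possibly depending on $n$.*

*(a) If $0\le\phi\le T$ and $\mathbb E\phi(A(x))\le e$ on $\mathcal X_0$, then $\max_i\langle\phi\rangle_i\preceq e+T/m$.*

*(b) If $k=1$, $\phi$ is an indicator, $\mathbb E\phi(A(x))\ge e$ on $\mathcal X_0$ and $me/\log n\to\infty$, then $\min_i\langle\phi\rangle_i\ge e/2$ w.h.p.*

*(c) If $0<\beta<\infty$, $\nu<\infty$, $a\in[0,1]$ and $n\mathrm P(W)\lesssim n^a$, then*
$$\max_{X_i\in W}\langle1/(n\mu)\rangle_i\preceq n^{-q}+n^{-s(a)}.$$

*Proof.* For (a) and (b), condition on $D$, apply Chernoff's bound and take a union bound over $i$. In (a), first enlarge the sum to all $km$ candidates, which are independent of $D$.

For (c), fix $\delta>0$. By Lemma 5.2(a) and a union bound, w.h.p. no candidate has a cell of volume below $n^{-g(a+\nu+\delta)}$ that contains a sample point of $W$. By (a), for each fixed $y\ge0$,
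$$\max_i\langle\mathbf 1\{\mu\le n^{-g(y)}\}\rangle_i\preceq n^{-\min\{y,\nu\}}.$$
Sort the cells by volume, using a fine finite grid of values $y\in[0,a+\nu+\delta]$. Since $\delta$ and the mesh are arbitrary,
$$\max_{X_i\in W}\langle1/(n\mu)\rangle_i\preceq\max_{0\le y\le a+\nu}n^{g(y)-1-\min\{y,\nu\}}.$$
The range $y\le\nu$ gives $n^{-q}$, and the range $y\ge\nu$ gives $n^{-s(a)}$. ∎

By Lemma 5.1, $\mathbb E(n\mu(A(x)))^{-1/2}\asymp p^{1/3}n^{-1/2}$. If $r\le1/4$ and $\beta\le1-r$, then $\frac12-\frac\beta3\ge r$. So for $\beta>0$ and $\nu<\infty$, the bounds (5.1), (5.4) and Lemma 5.5 give
$$\max_i|f_D(X_i)-\langle\bar f\rangle_i|\preceq n^{-r}\qquad\text{whenever }0<r\le\min\{\tfrac14,\nu,1-\beta,s(1)\}.\tag{5.5}$$

### 5.3 Proofs of the Upper Bounds

*Proof of Theorems 4.1(i) and 4.2(i).* Take $\varepsilon=n^{-r}$, $\sigma=\varepsilon^{1/\lambda}$ and $\tau=7C_0\sigma^\gamma$. Let $f^-(x)$ and $f^+(x)$ be the essential infimum and supremum of $f$ on the ball $B(x,\sigma)$.

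For a box $A\ni x$, the distance from $\bar f_A$ to $[f^-(x),f^+(x)]$ is at most
$$\phi(A)=C_0(\operatorname{diam}A)^\alpha\,\mathbf 1\{\operatorname{diam}A>\sigma\}\le C_0\,\sigma^{\alpha-\theta}(\operatorname{diam}A)^\theta.$$
By Lemma 5.1, $\mathbb E\phi(A(x))\lesssim\sigma^{\alpha-\theta}p^{-\theta/(d(2+\theta))}$. By (4.1) and $r<b\beta$, this is smaller than $\varepsilon$ by a power of $n$. Now apply Lemma 5.5(a), and (5.5) with a slightly larger exponent. W.h.p.,
$$f^-(X_i)-\varepsilon/2\le f_D(X_i)\le f^+(X_i)+\varepsilon/2\qquad\text{for all }i.\tag{5.6}$$
Moreover, $bd\le\lambda/2$ and $r<\min\{b\beta,1-\beta\}$ imply $r+rd/\lambda<1$. Thus $n\varepsilon\sigma^d$ grows like a power of $n$.

We deduce (3.1) with $\delta=2\sigma$, following Theorem 3.3 of Hang, Cai and Yang (2019). If $x\in M^{-2\sigma}_{\rho+\varepsilon}$, then $f\ge\rho+\varepsilon$ almost everywhere on $B(x,2\sigma)$, by normality. So $B(x,\sigma)$ contains a sample point, which has $f_D\ge\rho$ by (5.6). Conversely, if $f_D(X_i)\ge\rho$, then $f^+(X_i)>\rho-\varepsilon$, so $B(X_i,\sigma)$ meets $M_{\rho-\varepsilon}$.

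Since $\lambda\le\gamma\kappa$, Theorem 3.1 applies with $\varepsilon^*=(7C_0^2)^\kappa\varepsilon$ and gives $|\rho_{\rm out}-\rho^*|\lesssim\varepsilon$.

Now let $f\in\mathcal G$. Up to null sets, the sets on the right of (3.2) are covered by $\{0<f-\rho^*<7\varepsilon^*\}$ and the boundary tubes of Definition 2.2. Hence $\Lambda\lesssim\varepsilon^\vartheta+\sigma^{\alpha_0}\lesssim\varepsilon^\vartheta$. As $r<R$ was arbitrary, the constant factors can be absorbed. ∎

*Proof of Proposition 4.4.* Use the same $\varepsilon,\sigma,\tau$. Choose $\beta$ and $u$ with $rd/\lambda<\beta/2<u<1-2r$. Call a cell *bad* if its diameter exceeds $\sigma$ or its volume is below $n^{-u}$. By Lemma 5.1 with small exponents, $A(x)$ is bad with probability at most $n^{-c}$.

Fix $m>2/c$. The probability that some sample point lies in bad cells of at least $m/2$ candidates is at most $n2^{km}n^{-cm/2}\to0$. By (5.4), every cell that is not bad gives an estimate in the interval (5.6), so the median lies there too. Since $r+rd/\lambda<1$, the rest of the preceding proof applies. ∎

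### 5.4 The Test Densities

For a convex body $K$, let $\chi_K(x)=\min\{1,64\,d(x,K^c)\}^\alpha$ in the interior of $K$, and $\chi_K=0$ elsewhere. Put
$$Q=[-1,-\tfrac12]^d,\qquad G_-=[-\tfrac78,-\tfrac58]^d,\qquad G=[\tfrac58,\tfrac78]\times[-\tfrac78,-\tfrac58]^{d-1}.$$
Fix disjoint closed cubes $Q_1,Q_2\subset G_-$ of side $1/16$, and let $F=\chi_Q+\chi_{Q_1}+\chi_{Q_2}$. Below, $z,v,h$ are small positive parameters, and $c_f\asymp1$ is chosen so that $f$ integrates to one.

**Saddle density.** Let $w=z^{1/\alpha}$, with $w=0$ if $\alpha=0$. Put $Q_+=[-w,\frac12]^d$, $Q_-=-Q_+$ and $\bar x=\frac1d\sum_lx_l$. Define
$$f=c_f\min\big\{\max(\chi_{Q_+},\chi_{Q_-}),\ z+(|\bar x|-w)_+^\kappa\big\}.$$

**Plateau density.** Let $K_1=\{x\in\mathcal X_0:|x_l-x_1|\le\frac14\text{ for all }l\}$ and $K_2=\{x\in\mathcal X_0:x_1\ge\frac12\}$. Define
$$f=\max\{c_fF,\ v\chi_{K_1},\ v\chi_{K_2}\}.$$

**Bridge density.** Let $v\le h^\alpha$ and $H(x)=\min\{d(x,\mathcal X_0^c),\ h+|2x_1|^{1/\gamma}-|x_2|\}$. Define
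$$f=\max\big\{c_fF,\ v\min(1,H_+/h)\big\}.$$

**Perforated density** (for $\alpha=0$). Start from the cube concentric with $Q_1$ of half its side. Repeatedly replace each cube by its $2^d$ corner cubes of ratio $2^{-d/(d-\alpha_0)}<1/2$, until the side is at most $h$. Let $E$ be the union of the final cubes, so that $\mu(E)\asymp h^{\alpha_0}$. Define $f=c_f(F-\mathbf 1_E)$.

**Lemma 5.6.** *For large $C_0$, these densities belong to $\mathcal F$. If $\alpha=0$ and $\vartheta\kappa\le d$, they belong to $\mathcal G$. The optimal level is $c_fz$ for the saddle density and $c_f$ for the others.*

*Proof.* Smoothness follows from $\kappa\ge\alpha$, $v\le h^\alpha$ and the Lipschitz continuity of $H$ and of distance functions. All level sets have null boundaries, which gives normality. Take $\rho^{**}=c_f(z+8^{-\kappa})$ for the saddle density and $\rho^{**}=\frac32c_f$ otherwise.

A convex subset of $\mathcal X_0$ containing a ball of fixed radius is thick of order one, as one sees by contracting the ball towards any point of the set. Its boundary tubes have volume $\lesssim\delta$. Thickness is also preserved under unions.

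*Saddle.* For $0<\rho\le c_fz$, the set $M_\rho$ is the union of two cubes containing the origin. For $c_fz<\rho\le\rho^{**}$, it consists of two convex sets containing $\pm[\frac14,\frac38]^d$, at distance $\gtrsim(\rho-\rho^*)^{1/\kappa}$. For $\alpha=0$ we have $\mu(\{0<f-\rho^*<t\})\lesssim\min\{1,t^{d/\kappa}\}\le t^\vartheta$.

*Plateau.* For $0<\rho\le v$, the set $M_\rho$ is a union of three convex sets, linked at $\pm(\frac34,\dots,\frac34)$. For $v<\rho\le c_f$ it is a cube. Above $c_f$ it consists of two cubes at distance $\gtrsim1$. For $\alpha=0$, the density takes no values in $(c_f,2c_f)$.

*Bridge.* Only the levels $\rho\le v$ differ from the previous case. There $M_\rho$ is the union of a cube and a set $\{H\ge t\}$ with $0<t\le h$. The latter is connected through the first coordinate axis and contains the center of $Q$. Given $x$ in it and a small $\delta$, move $x_1$ away from zero by $2\delta+(2\delta)^\gamma$ if $|x_1|\le3/4$, and towards zero by $2\delta$ otherwise. Move every other coordinate $x_l$ towards zero by $\min\{2\delta,|x_l|\}$. Since $u\mapsto u^{1/\gamma}$ is superadditive, the ball of radius $2\delta$ about the new point lies in $\{H\ge t\}$. This proves thickness of order $\gamma$.

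*Perforated.* The set $E$ is a product of finite stages of Cantor sets. Hence $Q_1\setminus E$ is a union of slabs in the $d\ge2$ coordinate directions, and it is connected. By self-similarity, each of its points is within $C\delta$ of such a slab of width at least $4\delta$, which gives thickness. The $\delta$-neighborhood of $\partial E$ has volume $\lesssim\delta^{\alpha_0}$ for $\delta\ge h$, and $\lesssim h^{\alpha_0-1}\delta\le\delta^{\alpha_0}$ for $\delta\le h$. ∎

We will also use the following observation. If $f\ge t$ on the cube with center $x$ and half-side $\delta$, then every box $A\ni x$ satisfies
$$\bar f_A\ge t\prod_l\min\{1,\delta/\ell_l\}.\tag{5.7}$$
For the plateau and bridge densities, it follows with (5.3) that every occupied cell meeting $G_-$ has $\hat f_A\gtrsim1/\log n$.

### 5.5 Proofs of the Lower Bounds

*Proof of Lemma 3.2.* Let $\rho$ be the multiple of $\varepsilon$ in $[y,y+\varepsilon)$. The two groups generate parts of $L_\rho$ at distance at least $\tau$, and both parts meet $L_{\rho+2\varepsilon}$. Hence $\rho'\le\rho$ and $\rho_{\rm out}\le\rho+3\varepsilon$. ∎

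*Proof of Theorems 4.1(ii) and 4.2(ii).* Suppose that the rate is attained along a subsequence, to which we restrict. Since $R<1/4$, we may assume $r\le1/4$. Put $\eta=n^{-r}$. In both theorems, $|\rho_{\rm out}-\rho^*|\le\eta$ w.h.p. for every sequence of test densities. We show that $r\le R$.

**Step 1: $\varepsilon\le3\eta$, and $\omega\le n^{-c_1}$ for some $c_1>0$.**

Take the saddle density, with $z\asymp\eta$ chosen so that $\rho^*=2\eta$. Then $\rho_{\rm out}\in[\eta,3\eta]$ w.h.p. A positive output is a multiple of $\varepsilon$ at which $L_\rho$ is not $\tau$-connected. In particular, $\varepsilon\le3\eta$ for large $n$.

Suppose that $\delta$ satisfies
$$z^{1/\kappa}\le\delta\le\frac{\min\{\omega,1\}}{100\sqrt d},\qquad n\delta^{\kappa+d}\ge\log^2n.\tag{5.8}$$
Call a point *deep* if it lies in $Q_+$ or $Q_-$ at distance at least $4\delta$ from the boundary of that cube. Since $w\le\delta$, we have $f\gtrsim\delta^\kappa$ on the cube of half-side $\delta$ about a deep point. Therefore every point of the support is within $5\sqrt d\,\delta$ of a deep sample point.

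Assume that all deep sample points have $f_D\ge3\eta$, and let $\rho\le3\eta$. The support is connected, so the sample points with $f_D\ge\rho$ can be chained by steps shorter than $11\sqrt d\,\delta<\omega/3\le\max\{\tau,\sigma\}$. Then $L_\rho$ is $\tau$-connected, which is incompatible with $\rho_{\rm out}\in[\eta,3\eta]$.

So w.h.p. some deep sample point has $f_D<3\eta$. By (5.3) and (5.7),
$$\frac{\delta^\kappa}{\log n}\,\min_i\Big\langle\prod_l\min\{1,\delta/\ell_l\}\Big\rangle_i\lesssim\eta\qquad\text{w.h.p.}\tag{5.9}$$
The product is at least $(\delta/4)^d$. Hence $\delta=(\eta\log^2n)^{1/(\kappa+d)}$ violates (5.9), although it satisfies the conditions in (5.8) that do not involve $\omega$. It follows that $\omega\le n^{-c_1}$ for large $n$.

Let $\Gamma=\{x:|x_1|\le\omega\}$. Under a plateau or bridge density, $G_-$ contains a sample point with $f_D\gtrsim1/\log n$, and $\rho^*\asymp1$. The slab $\Gamma$ separates $G_-$ from $G$, so Lemma 3.2 gives the following constraint.

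> **(S)** Under a plateau or bridge density, let $0\le y\le2/\log^2n$. The probability that all sample points in $\Gamma$ have $f_D<y$, while some sample point in $G$ has $f_D\ge y+9\eta$, tends to zero.

**Step 2: $\beta<2$, $r\le q$ and $\min\{r,\nu\}\le\beta/d$.**

Take the plateau density with $v=1/n$. W.h.p. $\Gamma$ contains no sample point, while $G$ contains one with probability bounded below. By (S) with $y=0$, it cannot hold w.h.p. that all sample points in $G$ have $f_D\ge9\eta$.

We always have $f_D(X_i)\ge\langle1/(n\mu)\rangle_i$. If $\beta=0$, then $q=1\ge r$. Let $\beta>0$ and fix $\delta>0$. Lemma 5.1 with small exponents gives $\mu(A(x))\le p^{-1/2+\delta}$ w.h.p. The number of sample points in $G$ is bounded in probability, so by Markov's inequality each of them lies in such a cell in at least half of the trees, w.h.p. Hence $r\le1-\beta/2$. This shows $\beta<2$, and it shows $r\le q$ if $\nu=0$.

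If $\nu>0$, Lemmas 5.2(a) and 5.5(b) give $\min_if_D(X_i)\succeq n^{g(y)-y-1}$ for each $y\in[0,\nu)$. Again $r\le q$.

Finally, the cell of a point is never cut in the first coordinate with probability $\prod_{i\le p}(1-\frac1{di})\asymp p^{-1/d}$. For a point of $G$, such a cell meets $G_-$. If $\nu>\beta/d$, Lemma 5.5(b) therefore gives $f_D\succeq p^{-1/d}$ at the sample points in $G$, and so $r\le\beta/d$.

**Step 3: $r\le\min\{\nu,\ s(1),\ 1-\beta,\ \beta/d\}$.**

We use plateau densities with $v=n^{a-1}$ and $0<a<1$.

Suppose first that $a>(3+2\sqrt2)\beta$. The cell $A$ of Lemma 5.3 meets $G_-$ and has $\mu(A\cap G)\gtrsim\mu(A)$. By (5.2), w.h.p. any such cell of the first tree contains a sample point of $G$. Thus, with probability bounded below,
$$\hat f_{A_1(X_i)}\gtrsim1/\log n\quad\text{for some }X_i\in G.\tag{5.10}$$

If $\beta=0$, then $\nu=0$ by Step 2. Take $a<c_1$, so that $\Gamma$ contains no sample point w.h.p. Then (5.10) gives $f_D(X_i)\ge n^{-o(1)}$, which contradicts (S) with $y=0$. Hence $\beta>0$.

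Next we note that
$$s(1-e)\ge e\ \text{ for some }e\in[0,1]\quad\Longrightarrow\quad\beta\le1-r.\tag{5.11}$$
For $\nu\ge\beta$, the conclusion follows from $r\le q$ and (5.1). For $\nu<\beta$, the hypothesis reads $g(1-e+\nu)\le1-e+\nu$. This gives $\beta\le(3-2\sqrt2)(1+\beta)$, so $\beta<1/4$.

Now suppose that $r>\min\{\nu,s(1)\}$, so that $\nu<\infty$. We choose $a\in(0,1)$ and $e$ satisfying
$$0\le e\le s(a),\qquad e<\min\big\{r,\ \tfrac23\beta,\ 1-a+\min\{\nu,\beta/d\}\big\},\tag{5.12}$$
and such that for each $\delta>0$, with probability bounded below,
$$\tfrac1m\hat f_{A_j(X_i)}\ge n^{-e-\delta}\quad\text{for some }X_i\in G\text{ and some }j.\tag{5.13}$$
By Step 2, the second condition in (5.12) holds whenever $e<r$ and $e\le\nu$. There are three cases.

- If $s(1)<\min\{r,\nu\}$, pick $e\in[0,\nu]$ with $s(1)<e<r$. Since $s(0)\ge q\ge r$, there is $a\in(0,1)$ with $s(a)=e$. Then $g(a+\nu)\ge1>a$, and Lemma 5.4 gives (5.13).
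- If $s(1)=\nu=0$, then $\sqrt\beta=\sqrt2-1$, so $g(a)>a$ for all $a<1$. Take $a$ close to one and $e=s(a)<1-a$. Lemma 5.4 applies again.
- Otherwise $\nu<r$, $\nu\le s(1)$ and $s(1)>0$. These imply $g(1)<1$, that is, $(3+2\sqrt2)\beta<1$. Take $e=\nu$ and $a\in((3+2\sqrt2)\beta,1)$, and use (5.10).

We show that the peak (5.13) produces a spurious component. Put
$$\zeta=v/m+vp^{-1/d}+\min\{v,\ p^{1/3}n^{-1/2}\}.$$

The density equals $v$ within distance $1/16$ of $G$. By (5.4), every cell meeting $G$ satisfies
$$\hat f_A\ge v-v\mathbf 1\{\operatorname{diam}A>\tfrac1{16}\}-C\log n\cdot\min\{v,(n\mu(A))^{-1/2}\}.$$
Apply this to all trees but the $j$-th. By (5.2) and Lemma 5.5(a),
$$\max_{X_i\in G,\ j\le m}\Big(v+\tfrac1m\hat f_{A_j(X_i)}-f_D(X_i)\Big)\preceq\zeta.\tag{5.14}$$

A sample point in $\Gamma$ lies in $K_1$, and hence in $[-0.3,0.3]^d$. Its cell either misses $Q$, in which case $\bar f_A\le v$, or has volume at least $5^{-d}$, in which case $\hat f_A\le5^d$. By (5.2) and Markov's inequality, the fraction of trees having any cell that large is $\preceq p^{-2/3}$. Also $n\mathrm P(\Gamma)\lesssim n^{a'}$, where $a'=(a-c_1)_+<a$. So (5.4), Lemma 5.5 and $r\le q$ give
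$$\max_{X_i\in\Gamma}\big(f_D(X_i)-v\big)\preceq\zeta+p^{-2/3}+\eta+n^{-s(a')}.\tag{5.15}$$

For some $\delta>0$, each term on the right of (5.15) is at most $n^{-e-3\delta}$. This follows directly from (5.12) for all terms except the minimum in $\zeta$. For that term, either $1-a>e$, or $s(1-e)\ge s(a)\ge e$. In the second case, (5.11) gives $\frac12-\frac\beta3\ge r>e$.

Now (5.13), (5.14) and (5.15) contradict (S) with $y=v+n^{-e-2\delta}$. Hence $r\le\min\{\nu,s(1)\}$. Then (5.11) with $e=r$ gives $r\le1-\beta$, and Step 2 gives $r\le\beta/d$.

**A consequence of Step 3.** For $\nu<\infty$ and fixed $c>0$, the bounds (5.2), (5.5) and Lemma 5.5(a) now give
$$\max_i\Big(|f_D(X_i)-\langle\bar f\rangle_i|+\langle\mathbf 1\{\operatorname{diam}>c\}\rangle_i\Big)\preceq\eta.\tag{5.16}$$

Let $\nu=\infty$. Given $D$, the tree estimates at $X_i$ are i.i.d. and bounded by $1/\mu(A_j(X_i))$, whose moment of order $3/2$ is $\lesssim p^3\le n^3$. For independent centered variables, $\mathbb E|\sum Y_j|^{3/2}\le2\sum\mathbb E|Y_j|^{3/2}$ (von Bahr and Esseen, 1965). So an average of at least $n^{20}$ trees is within $1/n$ of its conditional mean, except with probability $O(n^{-11/2})$. W.h.p., $f_D$ is thus within $2/n$ of the forest of its first $n^{20}$ trees at all sample points. In bounding $f_D(X_i)$ below we may therefore take $\nu=20$. Then $s(1)>1$, and (5.16) holds.

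**Step 4: $r\le b\beta$, with $b$ computed from $\lambda=\gamma\kappa$.**

Suppose that $r>b\beta$, and take $h$ as in Lemma 5.2(b). By (4.1),
$$h^{\gamma\kappa}\ge p^{-b},\qquad h^d\ge p^{-1/2},\qquad h^\alpha\,p^{-\theta^2/(d(2+\theta)^2)}=p^{-b}.$$

Consider $\delta=h^\gamma/(100\sqrt d)$. Since $\beta<1$ and $b<1/2$, it satisfies the conditions in (5.8) that do not involve $\omega$. By Lemmas 5.2(b) and 5.5(a), w.h.p. every sample point lies in a cell with all sides at most $\delta$ in at least half of the trees. As $\delta^\kappa\gtrsim p^{-b}$, this violates (5.9). Therefore $\omega\le h^\gamma$ for large $n$.

Take the bridge density with this $h$ and with $v=h^\alpha/\log^2n$. Let $X_i\in\Gamma$. If its cell has $\ell_1\le h$, then within the cell $f$ vanishes outside $\{|x_2|\le(1+4^{1/\gamma})h\}$. If in addition $\ell_2\ge4(1+4^{1/\gamma})h$, then $\bar f_A\le v/2$. Any other cell of $X_i$ has $\bar f_A\le v$, unless its diameter exceeds $1/4$.

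Since $\nu\ge r>b\beta$, Lemma 5.5(b) applies to the cells of the first kind. With Lemma 5.2(b) and (5.16), it gives
$$\min_{X_i\in\Gamma}\big(v-f_D(X_i)\big)\succeq p^{-b}.$$
On the other hand, $G$ contains sample points, and (5.16) shows that $|f_D-v|\preceq\eta$ at these points. This contradicts (S) with $y=v-n^{-r'}$, for any $r'\in(b\beta,r)$.

Steps 3 and 4 prove Theorem 4.1(ii).

**Step 5: in Theorem 4.2, also $r\le b\beta$ with $b$ computed from $\lambda=\alpha_0/\vartheta$.**

Suppose that $r>b\beta$. Take the corresponding $h$ from Lemma 5.2(b), and the perforated density. Then $\mu(E)\asymp h^{\alpha_0}=p^{-\vartheta b}$.

A cell that meets $E$ and has diameter at most $1/64$ lies in $Q_1$, so $\bar f_A\ge\rho^*$. Each coordinate projection of $E$ consists of intervals of length at most $h$, separated by gaps $\gtrsim h$. If the cell also has $\ell_2\ge2h$, it therefore satisfies $\bar f_A\ge\rho^*+c$. By Lemmas 5.2(b) and 5.5(b) and by (5.16),
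$$\min_{X_i\in E}\big(f_D(X_i)-\rho^*\big)\succeq p^{-b}.$$
W.h.p. $\rho_{\rm out}+2\varepsilon\le\rho^*+7\eta$. So the $\sigma$-ball about every sample point in $E$ belongs to a returned set.

Since $\Lambda\to0$ in probability, the returned sets have volume bounded below, which forces $n\sigma^d\gtrsim1$. Also $nh^d\to\infty$ and $f\asymp1$ on $E$. Each point of $E$ is therefore covered by one of these balls with probability at least some $c>0$. Consequently, with probability at least $c/2$, the balls cover a fraction at least $c/2$ of $E$.

Up to a null set, $E$ is disjoint from both clusters. Thus $\Lambda\gtrsim p^{-\vartheta b}$ with probability bounded below, which contradicts $\Lambda\le\eta^\vartheta$ w.h.p. Together with Steps 3 and 4, this proves Theorem 4.2(ii). ∎

*Proof of Corollary 4.3.* The first term of (4.2) increases from zero with $\beta$, and the other three do not increase. The maximum of $R$ is therefore the smallest of the values at which $b\beta$ meets them. It meets $1-\beta$ at $\beta=1/(1+b)$, and it meets the last term when $\sqrt{1+\nu}=(1+\sqrt{2+2b})\sqrt\beta$. This gives $R^*(\nu)$. Equating its last two terms gives $\nu^*$, whose range follows from $0<b<1/3$. ∎

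## 6 Conclusion

We have found the convergence exponent of the clustering forest as a function of the number of splits, the number of trees and the geometry of the level sets. With enough trees it can be far larger than the exponent previously stated. It nevertheless stays below $1/(d+1)$, because rare cells that are very long or very small distort an average of trees. A median ignores these cells and approaches the histogram exponent with boundedly many trees. It remains open whether the likelihood score or the adaptive splitting rule used in practice improves the exponent of the averaged forest.
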